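# One Penalized Objective Suffices: Optimal Targets for Approachability in Unknown Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an unknown game, a decision-maker with $A$ actions faces arbitrary vectors of $d$ costs and must approach a set that depends on their averages in hindsight. Mannor, Perchet and Stoltz built achievable targets from response functions and left their optimality open. We describe, up to a controlled factor, what all strategies can achieve. For costs in a cube, every strategy is matched by ordinary regret minimization on one fixed weighted sum of the objectives plus one fixed convex penalty. The match holds simultaneously for all weightings of the objectives and all averages away from the boundary of the cube, and it loses a factor $O(\sqrt d\,(\log\log A)^2)$ in asymptotic regret. It follows that response-based targets are optimal among monotone convex targets, up to rescaling the game by such a factor. For games with a linear structure, a factor of order $\log\log A$ is unavoidable. When no bound on the costs is available, we classify all achievable convex targets exactly: either the target constrains a single linear form, or a constant mixed action achieves it.

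## 1. Introduction

Blackwell (1956) determined the fixed convex sets to which a player can steer an average vector payoff. Mannor, Perchet and Stoltz (2014), hereafter MPS, carried the question over to online learning. In their model there is no underlying game. At each round an opponent attaches an arbitrary vector to each action, and the set to be approached depends on the averages of these vectors in hindsight.

**Which target should one aim for?** With a single cost, one aims for the best action in hindsight. MPS proved that the analogous target is not achievable with several costs. They proposed instead a class of targets $\varphi^\Psi$, indexed by arbitrary response functions $\Psi$. They left open whether this class is optimal and how $\Psi$ should be chosen. Their general result on optimal targets is an existence proof by Zorn's lemma.

An answer must bound all strategies. The difficulty is that the set of pairs (average game, average payoff) approached by a strategy need not be convex, so Blackwell's condition does not apply.

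**One penalized objective suffices.** Fix weights $\theta^0$ on the objectives, a mixed action $x^0$, and a convex function $\psi$ of one variable. A *penalized strategy* minimizes its regret for a scalar loss: the $\theta^0$-weighted cost, plus $\psi$ of the distance to $x^0$. It observes nothing else about the objectives.

Our main result, Theorem 2, says that for every strategy $\sigma$ there is a penalized strategy $\pi$ such that

$$\mathrm{Reg}_\pi(m,\theta)\le O\big(\sqrt d\,(\log\log A)^2\big)\,\mathrm{Reg}_\sigma(m,\theta)$$

for all weights $\theta$ and all averages $m$ away from the boundary of the range. Here $\mathrm{Reg}(m,\theta)$ is the asymptotic per-round regret in $\theta$-weighted cost, in the worst case over sequences with average $m$. Adapting the weights over time, as approachability strategies do, can therefore gain at most this factor.

We obtain the following answers to the question of MPS.

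- Among monotone convex targets, the class $\varphi^\Psi$ is optimal up to a rescaling of the game, and penalized best responses suffice (Corollary 3).
- The rescaling is necessary, and it can grow like $\log\log A$ (Theorem 7). Without monotonicity, no rescaling helps (Example 2).
- If the scale is entirely unknown, the achievable convex targets, monotone or not, have an exact description (Theorem 8).

**Short literature review.** Hou (1971) and Spinat (2002) characterize approachable closed sets by the existence of a subset satisfying Blackwell's geometric condition. Vieille (1992) treats known horizons through a differential game. These results do not say which targets are achievable in our setting.

Mannor, Tsitsiklis and Yu (2009) identified an optimal target for one reward under one constraint. Even-Dar et al. (2009) and Bernstein and Shimkin (2015) approach convexified targets. Later work concerns rates for a given response function (Marinov et al., 2026), the best constant target (AmaniHamedani and Walton, 2026), or particular benchmarks (Blum and Shao, 2020; Kesselheim and Singla, 2020). A fixed scalarization is known to control Pareto regret (see Guan and Xu, 2026), which is one particular target.

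For scalar losses, trade-offs between comparators were studied by Even-Dar et al. (2008), Koolen (2013) and Lattimore (2015). Arunachaleswaran, Collina and Schneider (2024) compare whole learning algorithms in bimatrix games. We know of no earlier reduction of arbitrary multi-objective strategies to an explicit family.

**Outline.** Section 2 sets up the problem and Section 3 gives two examples. Section 4 analyzes penalized strategies, and Section 5 shows that they match all others. Section 6 treats unknown scales, and Section 7 gives applications. The longer proofs are in the appendices.

## 2. Setup, notation, and aim

**The game.** The action set $\mathcal A$ has $A\ge2$ elements. At round $t$ the decision-maker picks $x_t\in\Delta(\mathcal A)$, possibly at random. The opponent picks $m_t=(m_{t,a})_{a\in\mathcal A}$ with $m_{t,a}\in\mathbb R^d$, and $m_t$ is then revealed. Coordinates are costs. We write

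$$x\odot m=\sum_a x_am_a,\qquad \bar r_T=\frac1T\sum_{t\le T}x_t\odot m_t,\qquad \bar m_T=\frac1T\sum_{t\le T}m_t .$$

Throughout, $\|\cdot\|$ is the largest absolute value of an entry, $\mathbf 1$ is the all-ones vector, and $\Theta$ is the probability simplex of $\mathbb R^d$. For $\theta,v\in\mathbb R^d$ and $z\in\mathbb R^{\mathcal A}$, set

$$\theta\cdot m=(\langle\theta,m_a\rangle)_{a},\qquad z\otimes v=(z_av)_a,\qquad \min z=\min_a z_a,\qquad \max z=\max_a z_a .$$

Fix a linear subspace $E\subseteq\mathbb R^{\mathcal A}$. In the game of *range* $B$, the opponent plays in

$$\mathcal K_B=\{m:\ \|m\|\le B\ \text{ and }\ \theta\cdot m\in E\ \text{ for all }\theta\in\mathbb R^d\}.$$

The main case is $E=\mathbb R^{\mathcal A}$, where $\mathcal K_B$ is a cube. Other subspaces model costs that are linear in known features of the actions. We measure distances between mixed actions with

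$$\|y\|_*=\max\{\langle y,z\rangle:\ z\in E,\ \|z\|\le1\}\le\|y\|_1 .$$

**Targets.** A *convex target* is a map $m\mapsto G(m)\subseteq\mathbb R^d$ with closed graph and nonempty convex values. Its graph need not be convex. It is *monotone* if $G(m)-\mathbb R_+^d\subseteq G(m)$ for all $m$. We put $h_G(m,\theta)=\sup\{\langle\theta,r\rangle:r\in G(m)\}$.

A target is *achievable at range $B$* if some strategy makes the distance from $(\bar m_T,\bar r_T)$ to its graph tend to $0$ in probability, uniformly over opponents playing in $\mathcal K_B$. It is achievable *with known horizon* if the strategy is allowed to depend on $T$. These are weak requirements, which strengthens our lower bounds. Our strategies will satisfy deterministic bounds on the distance from $\bar r_T$ to $G(\bar m_T)$.

MPS consider $G(m)=\mathcal C_{\varphi(m)}$, the closed $\varphi(m)$-expansion of a set $\mathcal C$ in an $\ell_p$-norm. This is a convex target when $\mathcal C$ is closed and convex, $p\ge1$, and $\varphi$ is continuous. For every $\Psi:\mathcal K_B\to\Delta(\mathcal A)$, they achieve the target function

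$$\varphi^\Psi(m)=\sup\Big\{\mathrm d_p\Big(\sum_i\lambda_i\,\Psi(m_i)\odot m_i,\ \mathcal C\Big):\ \sum_i\lambda_im_i=m\Big\},$$

where the supremum is over finite convex decompositions in $\mathcal K_B$.

**The profile of a strategy.** Let $\sigma=(\sigma_T)$ consist of one strategy for each horizon. Its *profile* at range $B$ is

$$h_\sigma(m,\theta)=\limsup_{T\to\infty}\ \sup\big\{\mathbb E_{\sigma_T}\langle\theta,\bar r_T\rangle:\ m_1,\dots,m_T\in\mathcal K_B,\ \bar m_T=m\big\}.$$

Its *regret* is $\mathrm{Reg}_\sigma(m,\theta)=h_\sigma(m,\theta)-\min(\theta\cdot m)$. The constant sequence shows that the regret is nonnegative. Our aim is to describe the possible profiles.

## 3. Two toy examples

**Example 1: the opponent can move one objective while freezing another.** Let $A=d=2$. Suppose we only ask that, if one action is better on both objectives in hindsight, the decision-maker does as well as that action.

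Let action 2 always cost $(0,0)$. For $n$ rounds, action 1 costs $(-1,1)$ and receives average weight $q$. Two continuations of length $2n$ are possible.

- Action 1 costs $(0,-1)$. It is then better on both objectives, and the first objective requires $q\to1$.
- Action 1 costs $(1,0)$. Then action 2 is better on both objectives, and the second objective requires $q\to0$.

The request is thus impossible to meet. Two-phase arguments of this type go back at least to Mannor, Tsitsiklis and Yu (2009). What we retain is that each continuation is invisible to the objective on which the decision-maker is finally judged.

**Example 2: response functions can miss achievable targets.** Take the second example of MPS, with $d=1$, $m=(v,w)$ and $\mathcal C=\{0\}$. Theorem 8 shows that $\varphi(v,w)=|\max(v,w)|$ is achievable at every range.

However, $\varphi^\Psi\le\varphi$ is impossible on $[-b,b]^2$, whatever $b>0$. Suppose it holds, and write $r(m)=\Psi(m)\odot m$. From $\varphi(-b,0)=0$ we get $r(-b,0)=0$. From $\varphi(0,0)=0$ we then get $r(b,0)=0$. Since $r(-b,-b)=-b$, we obtain $\varphi^\Psi(0,-b/2)\ge b/2$, whereas $\varphi(0,-b/2)=0$.

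## 4. A strategy by regret minimization on a penalized objective

A *penalty* is a convex, nondecreasing, Lipschitz function $\psi:[0,2]\to\mathbb R_+$ with $\psi(0)=0$. Its conjugate is $\psi^*(s)=\max_{0\le u\le2}\{su-\psi(u)\}$.

We use an auxiliary strategy $\mathcal R$ whose regret is at most $5D\sqrt{T\ln A}$ on losses in $[-D,D]^{\mathcal A}$, and which knows neither $D$ nor $T$. The polynomially weighted forecaster with exponent $\max(2,2\ln A)$ has this property (Cesa-Bianchi and Lugosi, 2006, Corollary 2.1).

> **The penalized strategy $\pi=(\theta^0,x^0,\psi)$.**
>
> *Parameters:* weights $\theta^0\in\Theta$, a mixed action $x^0$, a penalty $\psi$.
>
> *For* $t=1,2,\dots$:
>
> 1. Play the mixed action $x_t$ proposed by $\mathcal R$, and observe $\theta^0\cdot m_t$.
> 2. Take a subgradient $g_t$ of $\psi(\|\cdot-x^0\|_*)$ at $x_t$, with $\|g_t\|\le\mathrm{Lip}(\psi)$.
> 3. Feed $\mathcal R$ the loss vector $\theta^0\cdot m_t+g_t$.

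Its guarantee is expressed through

$$c^\pi_B(x,\theta)=2\psi\big(\|x-x^0\|_*\big)+2\psi^*\big(B\|\theta-\theta^0\|_1\big).$$

**Theorem 1.** *For all $B$ and $T$, all opponents playing in $\mathcal K_B$, and all $\theta\in\Theta$, the strategy $\pi$ ensures*

$$\langle\theta,\bar r_T\rangle\le\min_{x\in\Delta(\mathcal A)}\big\{\langle\theta,x\odot\bar m_T\rangle+c_B^\pi(x,\theta)\big\}+5\big(B+\mathrm{Lip}(\psi)\big)\sqrt{\frac{\ln A}{T}} .$$

**Proof.** Fix $x$ and $\theta$. Put $u=\|x-x^0\|_*$, $u_t=\|x_t-x^0\|_*$ and $s=B\|\theta-\theta^0\|_1$, and call the last term of the bound $\varepsilon_T$. By convexity and the regret bound,

$$\frac1T\sum_t\langle\theta^0,(x_t-x)\odot m_t\rangle\le\psi(u)-\frac1T\sum_t\psi(u_t)+\varepsilon_T .$$

The vector $(\theta-\theta^0)\cdot m_t$ lies in $E$ and has norm at most $s$. Hence

$$\langle\theta-\theta^0,(x_t-x)\odot m_t\rangle\le s(u_t+u)\le\psi(u_t)+\psi(u)+2\psi^*(s).$$

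Average this over $t$ and add the two inequalities. ∎

The choice $\psi=0$ is plain scalarization. The choice $\psi(u)=2Bu$ matches the constant action $x^0$ on all objectives. In between, $\psi(u)=\lambda u^2/2$ gives

$$c_B^\pi(x,\theta)\le\lambda\|x-x^0\|_*^2+B^2\|\theta-\theta^0\|_1^2/\lambda .$$

In the language of targets, $\pi$ achieves at rate $T^{-1/2}$ the monotone convex target

$$G^\pi_B(m)=\big\{r:\ \langle\theta,r\rangle\le\langle\theta,x\odot m\rangle+c_B^\pi(x,\theta)\ \text{ for all }x\in\Delta(\mathcal A),\ \theta\in\Theta\big\}.$$

## 5. Every strategy is matched by a penalized one

### 5.1. Statement of the result

Set

$$L=\lceil\log_2(4\ln 2A)\rceil,\qquad \kappa_0=2^{18}\sqrt d\,(L+6)^2,\qquad\kappa=32\kappa_0 .$$

Thus $\kappa=O(\sqrt d\,(\log\log A)^2)$. The numerical constant is large, and we have not tried to reduce it.

**Theorem 2.** *Let $B>0$ and $\delta\in(0,1)$. For every $\sigma=(\sigma_T)$ there is a penalized strategy $\pi$, with $\mathrm{Lip}(\psi)\le2B$, such that for all $m\in\mathcal K_{(1-\delta)B}$ and all $\theta\in\Theta$,*

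$$h_\sigma(m,\theta)\ \ge\ \min_{x\in\Delta(\mathcal A)}\Big\{\langle\theta,x\odot m\rangle+\frac\delta\kappa\,c_B^\pi(x,\theta)\Big\}.\tag{1}$$

*In particular, with both regrets taken at range $B$,*

$$\mathrm{Reg}_\pi(m,\theta)\le\frac\kappa\delta\,\mathrm{Reg}_\sigma(m,\theta).\tag{2}$$

**Corollary 3.** *Let $G$ be a monotone convex target that is achievable at range $B$, even with known horizon. Put $b=B/(2\kappa)$. There is a penalized strategy $\pi=(\theta^0,x^0,\psi)$, with $\mathrm{Lip}(\psi)\le2b$, such that $G_b^\pi(m)\subseteq G(m)$ on $\mathcal K_b$. At range $b$, it therefore ensures*

$$\mathrm d_\infty\big(\bar r_T,G(\bar m_T)\big)\le15\,b\sqrt{(\ln A)/T}.$$

*If $G(m)=\mathcal C_{\varphi(m)}$, then $\varphi^\Psi\le\varphi$ in the game $\mathcal K_b$ for the response function*

$$\Psi(m)\in\operatorname*{arg\,min}_x\big\{\langle\theta^0,x\odot m\rangle+\psi(\|x-x^0\|_*)\big\}.$$

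**Comments on the result.** Theorems 1 and 2 give the same formula, up to the factor in front of $c_B^\pi$. The strategy $\pi$ is chosen once and serves all pairs $(m,\theta)$.

The strategy $\sigma$ may be randomized, may know $B$ and $T$, and faces only fixed sequences. The guarantee for $\pi$ holds at all times and against adaptive opponents.

The comparison concerns the part of the cumulative regret that is linear in $T$. The parameters of $\pi$ come from a minimax argument, and we do not claim an efficient way of computing them from $\sigma$.

### 5.2. What the opponent can force

We extend the profile to intermediate times. For $t\in[0,1]$ and $\theta\in\mathbb R^d$, with $n=\lfloor tT\rfloor$, let

$$h(t,M,\theta)=\limsup_{T\to\infty}\ \sup\Big\{\frac1T\,\mathbb E_{\sigma_T}\sum_{i\le n}\langle\theta,x_i\odot m_i\rangle:\ m_i\in\mathcal K_B,\ \sum_{i\le n}m_i=TM\Big\},$$

where $\sup\emptyset=-\infty$. Then $h(1,\cdot,\cdot)=h_\sigma$. All positions $M$ below lie in the linear span of $\mathcal K_B$.

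**Lemma 4.**

*(a) For $\lambda,\lambda'>0$, we have $h(t,M,\lambda\theta+\lambda'\theta')\le\lambda h(t,M,\theta)+\lambda'h(t,M,\theta')$.*

*(b) If $\|M'-M\|<B(t'-t)$, then $h(t',M',\theta)\ge h(t,M,\theta)+\min\big(\theta\cdot(M'-M)\big)$.*

*(c) If $\|M\|<Bt$, then $h(t,M,\theta)\ge\min(\theta\cdot M)$.*

*(d) If $\sigma$ achieves a convex target $G$, then $h_\sigma\le h_G$. If moreover $\sigma_T$ does not depend on $T$, then $h(t,tm,\theta)\le t\,h_G(m,\theta)$ for all $t\in(0,1]$ and $m\in\mathcal K_B$.*

**Proof.** Property (a) holds for each $T$ and passes to the upper limit.

For (b), let $n'=\lfloor t'T\rfloor$. Extend a sequence by $n'-n$ copies of $T(M'-M)/(n'-n)$, which lies in $\mathcal K_B$ for large $T$. The first $n$ rounds are unaffected. The new rounds cost at least $T\min(\theta\cdot(M'-M))$ in total. Property (c) follows because $h(0,0,\theta)=0$.

For (d), the sequences in the supremum satisfy $\bar m_n\to m$. Payoffs are bounded and the graph is closed, so the distance from $\bar r_n$ to $G(m)$ tends to $0$ in probability, uniformly over these sequences. Take expectations. ∎

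In the rest of this subsection we normalize $B=2$. Then (b) applies whenever $\|M'-M\|\le t'-t$, and (c) applies whenever $\|M\|\le t$.

The next lemma generalizes Example 1. It is the replication argument of the binomial market model (Cox, Ross and Rubinstein, 1979), with $\theta$ as the prices and $M$ as a portfolio.

**Lemma 5.** *Let $(\theta_1,z_1),(\theta_2,z_2)\in\Theta\times E$ satisfy $\|z_1-z_2\|\le S\|\theta_1-\theta_2\|_1$. Let $(\theta,z)$ be their barycenter with weights $\lambda_1,\lambda_2>0$. If $t+4S\le1$, then*

$$h(t,z\otimes\mathbf 1,\theta)\le\sum_{i=1,2}\lambda_i\,h(t+4S,z_i\otimes\mathbf 1,\theta_i).$$

**Proof.** We may assume $\theta_1\neq\theta_2$. Let $e$ be the sign vector of $\theta_1-\theta_2$, and let $\xi=(z_1-z_2)/\|\theta_1-\theta_2\|_1$. Then $z_i-z=\langle\theta_i-\theta,e\rangle\,\xi$, so that

$$M:=z\otimes\mathbf 1+\xi\otimes(e-\langle\theta,e\rangle\mathbf 1)=z_i\otimes\mathbf 1+\xi\otimes(e-\langle\theta_i,e\rangle\mathbf 1)\qquad(i=1,2).$$

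Thus $\theta\cdot M=z$ and $\theta_i\cdot M=z_i$. Moreover, $M$ is within $2S$ of $z\otimes\mathbf 1$ and of both $z_i\otimes\mathbf 1$. Apply Lemma 4(b) to move to $M$, then (a) to split $\theta$, then (b) again. ∎

So $h$ is jointly convex in $(\theta,z)$ along directions in which $\theta$ moves enough, at a price in time. The heart of the proof is to pass from two points to arbitrarily many, at arbitrarily many scales, within a bounded time.

**Lemma 6 (hedging).** *Let $0<\gamma\le1/\kappa_0$. Let $(\theta,z)$ be a finitely supported random element of $\Theta\times E$ such that*

$$\mathbb E(\|z\|-s)_+\le\mathbb E\big(\gamma\|\theta-\mathbb E\theta\|_1-s\big)_+\qquad\text{for all }s\ge0.\tag{3}$$

*Then $\mathbb E\,h(\kappa_0\gamma,z\otimes\mathbf 1,\theta)\ge\min\mathbb Ez$.*

The proof is in Appendix A.

### 5.3. Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** Multiplying the costs and $\psi$ by a constant multiplies both sides of (1) by that constant. We may therefore take $B=2$. Let $\gamma=\delta/(4\kappa_0)$. For $\theta\in\Theta$ and $z\in E$ with $\|z\|\le\gamma$, put

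$$g(\theta,z)=h(\delta/2,z\otimes\mathbf 1,\theta).$$

This function is finite by Lemma 4(c). It is bounded, and it is $2$-Lipschitz in $\theta$ for the $\ell_1$-norm.

*Step 1: finding the action and the penalty.* Let $\mathcal V$ be the set of convex, nondecreasing, $2$-Lipschitz functions on $[0,\gamma]$ that vanish at $0$. It is convex and compact for the uniform norm.

Let $Q$ be a finitely supported law on pairs $\big((\theta,z),(\theta',z')\big)$ of points in the domain of $g$. Let $\mu$ be the average of its two marginals. For $x\in\Delta(\mathcal A)$ and $V\in\mathcal V$, define

$$J(x,V;Q)=\mathbb E_\mu\big[g(\theta,z)-\langle x,z\rangle+V(\|z\|)\big]-\mathbb E_Q\,V\big(\tfrac\gamma2\|\theta-\theta'\|_1\big).$$

We claim that $\max_{x,V}J(x,V;Q)\ge0$ for every $Q$. Let

$$\omega=\max_{0\le s\le\gamma}\Big\{\mathbb E_\mu(\|z\|-s)_+-\mathbb E_Q\big(\tfrac\gamma2\|\theta-\theta'\|_1-s\big)_+\Big\}.$$

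Then $0\le\omega\le\mathbb E_\mu\|z\|$. Taking $V=2(\cdot-s)_+$ at a maximizing $s$ gives

$$\max_{x,V}J\ge\mathbb E_\mu g-\min\mathbb E_\mu z+2\omega.\tag{4}$$

Choose $\tau\in[0,\gamma]$ with $\mathbb E_\mu(\|z\|-\tau)_+=\omega$. Let $\tilde z$ be $z$ scaled down to have norm $\min(\|z\|,\tau)$, so that $\mathbb E_\mu\|z-\tilde z\|=\omega$. For $s\le\tau$,

$$\mathbb E_\mu(\|\tilde z\|-s)_+=\mathbb E_\mu(\|z\|-s)_+-\omega\le\mathbb E_Q\big(\tfrac\gamma2\|\theta-\theta'\|_1-s\big)_+\le\mathbb E_\mu\big(\gamma\|\theta-\mathbb E_\mu\theta\|_1-s\big)_+ .$$

The last step uses the triangle inequality and convexity. For $s>\tau$ the left side is zero. Hence $(\theta,\tilde z)$ satisfies (3).

Since $\|z-\tilde z\|\le\gamma\le\delta/4=\kappa_0\gamma$, Lemmas 4(b) and 6 give

$$\mathbb E_\mu g\ge\mathbb E_\mu h(\delta/4,\tilde z\otimes\mathbf 1,\theta)-\omega\ge\min\mathbb E_\mu\tilde z-\omega\ge\min\mathbb E_\mu z-2\omega .$$

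Together with (4), this proves the claim.

We now use the minimax theorem of Fan (1953). It states that $\max\inf=\inf\max$ for a function that is concave and continuous in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set. It provides $(x^0,V)$ with $J(x^0,V;Q)\ge0$ for all $Q$.

*Step 2: finding the weights.* Put

$$U(\theta)=\inf_{z\in E,\ \|z\|\le\gamma}\big\{g(\theta,z)-\langle x^0,z\rangle+V(\|z\|)\big\}.$$

Taking point masses for $Q$ shows that $U(\theta)+U(\theta')\ge2V(\frac\gamma2\|\theta-\theta'\|_1)$. The function $U$ is Lipschitz, so it has a minimizer $\theta^0$. It follows that $U(\theta)\ge V(\frac\gamma2\|\theta-\theta^0\|_1)$, that is,

$$g(\theta,z)\ge\langle x^0,z\rangle-V(\|z\|)+V\big(\tfrac\gamma2\|\theta-\theta^0\|_1\big).\tag{5}$$

*Step 3: extending to all averages.* Let $m\in\mathcal K_{2(1-\delta)}$. For $\|z\|\le\gamma$ we have $\|m-z\otimes\mathbf 1\|<2(1-\delta/2)$. By Lemma 4(b),

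$$h_\sigma(m,\theta)\ge g(\theta,z)+\min_x\langle x,\theta\cdot m-z\rangle .$$

Insert (5), maximize over $z$, and exchange the maximum and the minimum. With $V^*(u)=\max_{0\le s\le\gamma}\{su-V(s)\}$, we obtain

$$h_\sigma(m,\theta)\ge\min_x\Big\{\langle\theta,x\odot m\rangle+V^*(\|x-x^0\|_*)+V\big(\tfrac\gamma2\|\theta-\theta^0\|_1\big)\Big\}.$$

Take $\psi=(4/\gamma)V^*$. This is a penalty with $\mathrm{Lip}(\psi)\le4=2B$. By Young's inequality, $\psi^*(2\alpha)\le(4/\gamma)V(\gamma\alpha/2)$ for $\alpha\in[0,2]$. The last two terms in the braces therefore sum to at least $(\gamma/8)\,c_2^\pi(x,\theta)$. Since $\gamma/8=\delta/\kappa$, this proves (1).

Finally, let $D(x)=\langle\theta,x\odot m\rangle-\min(\theta\cdot m)\ge0$. By Theorem 1 and (1),

$$\mathrm{Reg}_\pi\le\min_x\{D+c_B^\pi\}\le\frac\kappa\delta\min_x\Big\{D+\frac\delta\kappa c_B^\pi\Big\}\le\frac\kappa\delta\,\mathrm{Reg}_\sigma .\qquad∎$$

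**Proof of Corollary 3.** Apply Theorem 2 with $\delta=1/2$ to a $\sigma$ that achieves $G$, and divide the resulting penalty by $2\kappa$. Dividing both the penalty and the range by $2\kappa$ divides $c_B^\pi$ by $2\kappa$. For the new strategy $\pi$, inequality (1) and Lemma 4(d) thus give

$$\min_x\{\langle\theta,x\odot m\rangle+c_b^\pi(x,\theta)\}\le h_G(m,\theta)\qquad(m\in\mathcal K_b,\ \theta\in\Theta).$$

A closed, convex, monotone set is an intersection of half-spaces with normals in $\Theta$. Hence $G_b^\pi(m)\subseteq G(m)$, and Theorem 1 gives the rate.

The proof of Theorem 1, with $T=1$, $x_1=\Psi(m)$ and $\varepsilon_T=0$, shows that $\Psi(m)\odot m\in G_b^\pi(m)$. The graph of $G_b^\pi$ is defined by linear inequalities, so it is convex. Therefore $\sum_i\lambda_i\Psi(m_i)\odot m_i\in G(\sum_i\lambda_im_i)$ for every convex combination in $\mathcal K_b$. This means that $\varphi^\Psi\le\varphi$. ∎

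### 5.4. Discussion: can the factor be removed?

It cannot be replaced by an absolute constant, even for two objectives.

**Theorem 7.** *Let $d=2$ and $\mathcal A=\{-1,1\}^k$, and let $E$ consist of the linear functions of $a\in\mathcal A$. Let $\mathcal C=(-\infty,-1]^2$ and $p=\infty$. There is a continuous target function $\varphi$, achievable at range $1$, with the following property. If $b\le1$ and some response function satisfies $\varphi^\Psi\le\varphi$ in the game $\mathcal K_b$, then*

$$\frac1b\ge\frac{\ln k}{35}=\frac{\ln\log_2A}{35}.$$

The proof is in Appendix B. For two objectives, the best factor valid for all $E$ therefore lies between the orders $\log\log A$ and $(\log\log A)^2$. We do not know whether it must grow when $E=\mathbb R^{\mathcal A}$, or whether $\sqrt d$ is needed.

## 6. An exact classification when the scale is unknown

MPS do not give the decision-maker any bound on the costs, yet $\varphi^\Psi$ depends on the range. A target that she can state in advance must be defined for all $m$ and be achievable at every range. We now determine these targets, for $E=\mathbb R^{\mathcal A}$ and without assuming monotonicity.

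Call $f:\mathbb R^{\mathcal A}\to\mathbb R$ a *mean* if it is nondecreasing, positively homogeneous, and satisfies $f(y+c\mathbf 1)=f(y)+c$. The minimum, the maximum and the median are examples. Let $\mathcal D_G$ be the linear span of the vectors $\theta$ such that $h_G(m,\theta)<\infty$ for some $m$.

**Theorem 8.** *Let $G$ be a convex target defined on all of $(\mathbb R^d)^{\mathcal A}$.*

*(i) Suppose $\dim\mathcal D_G\ge2$. Then $G$ is achievable at every range if and only if some $x\in\Delta(\mathcal A)$ satisfies $x\odot m\in G(m)$ for all $m$.*

*(ii) Suppose $\mathcal D_G\subseteq\mathbb R\theta^0$ with $\theta^0\ne0$. Then $G$ is achievable at every range if and only if some mean $f$ satisfies*

$$\{r:\langle\theta^0,r\rangle=f(\theta^0\cdot m)\}\subseteq G(m)\qquad\text{for all }m.$$

*In that case a single strategy achieves $G$ at every range, at rate $O(T^{-1/2})$.*

The theorem also applies at a single known range to targets that do not depend on the unit of cost, meaning $G(\lambda m)=\lambda G(m)$ for $\lambda>0$. Such a target is achievable at one range exactly when it is achievable at all ranges.

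**Proof of (i).** Sufficiency is clear. By the minimax theorem and homogeneity in $\theta$, necessity follows from the inequality

$$\sum_{i=1}^kh_G(m^i,\theta^i)\ge\min\Big(\sum_{i=1}^k\theta^i\cdot m^i\Big)\tag{6}$$

for all finite families with $\theta^i\neq0$ and $h_G(m^i,\theta^i)<\infty$.

Put $\tau^i=\theta^1+\dots+\theta^i$, with $\tau^0=0$. Suppose first that $\tau^{i-1}$ and $\theta^i$ are linearly independent for every $i\ge2$. Starting from $M^1=m^1$, we can then choose $M^i$ with

$$\tau^{i-1}\cdot M^i=\tau^{i-1}\cdot M^{i-1},\qquad\theta^i\cdot M^i=\theta^i\cdot m^i .$$

Take $B$ large, and a strategy achieving $G$ at range $B$. For $i\ge2$, Lemma 4(a) and (b) give

$$h\big(\tfrac1i,M^i,\tau^i\big)\le h\big(\tfrac1{i-1},M^{i-1},\tau^{i-1}\big)+h(1,m^i,\theta^i).$$

By induction and (d), $h(1/k,M^k,\tau^k)$ is at most the left side of (6). By (c), it is at least $\min(\tau^k\cdot M^k)$, which is the right side.

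In general, pick independent $\theta',\theta''$ and points $m',m''$ such that $h_G(m',\theta')$ and $h_G(m'',\theta'')$ are finite. Place $(m',\varepsilon'\theta')$ and $(m'',\varepsilon''\theta'')$ at the front of the family. For each $i$, the condition

$$\varepsilon'\theta'+\varepsilon''\theta''+\tau^{i-1}\in\mathbb R\theta^i$$

confines $(\varepsilon',\varepsilon'')$ to a line. Let $(\varepsilon',\varepsilon'')\to0$ through positive pairs that avoid these lines. This yields (6). ∎

Part (ii) is proved in Appendix C.

## 7. Applications

### 7.1. Learning helps only a narrow set of weights

Think of each $\theta\in\Theta$ as a stakeholder who weighs the objectives in her own way. When the averages are small compared with the range, the stakeholders who gain from learning must nearly agree.

**Corollary 9.** *For every $\sigma$ and $B$, there are $\theta^0$ and $x^0$ such that, for all $m\in\mathcal K_B$ and $\theta\in\Theta$,*

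$$\|\theta-\theta^0\|_1\ge\kappa\|m\|/B\quad\Longrightarrow\quad h_\sigma(m,\theta)\ge\langle\theta,x^0\odot m\rangle .$$

**Proof.** The hypothesis forces $\|m\|\le B/2$, so (1) applies with $\delta=1/2$. Young's inequality gives $c_B^\pi(x,\theta)\ge2B\|\theta-\theta^0\|_1\|x-x^0\|_*$. Hence

$$\frac{c_B^\pi(x,\theta)}{2\kappa}\ge\|m\|\,\|x-x^0\|_*\ge\langle\theta,(x^0-x)\odot m\rangle .\qquad∎$$

### 7.2. Global cost functions

Following Even-Dar et al. (2009), evaluate the decision-maker by $C(\bar r_T)$ for a convex function $C:\mathbb R^d\to\mathbb R$. Call a continuous benchmark $\phi$ *attainable* at a given range if some strategy makes $(C(\bar r_T)-\phi(\bar m_T))_+$ tend to $0$ in probability, uniformly over opponents.

**Corollary 10.** *Let $E=\mathbb R^{\mathcal A}$.*

*(a) If $C$ is nondecreasing, every benchmark attainable at range $B$ is attained at range $B/(2\kappa)$ by a penalized strategy, at rate $O(T^{-1/2})$.*

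*(b) If $C$ is not a function of a single linear form, then $\phi$ is attainable at every range if and only if some fixed $x$ satisfies $\phi(m)\ge C(x\odot m)$ for all $m$.*

**Proof.** By compactness, attainability makes $G(m)=\{r:C(r)\le\phi(m)\}$ an achievable convex target. Part (a) follows from Corollary 3, since $C$ is locally Lipschitz.

For (b), if $\dim\mathcal D_G\le1$, then a sublevel set of $C$ contains a hyperplane. A finite convex function that is bounded above on a line is constant on every parallel line, so $C$ would be a function of one linear form. Hence Theorem 8(i) applies. The converse is obtained by playing $x$. ∎

## Appendix A. Proof of the hedging lemma

Call the atoms of a finitely supported law $\mu$ on $\Theta\times E$ *items*, and put

$$W_t(\mu)=\mathbb E_\mu h(t,z\otimes\mathbf 1,\theta).$$

By Lemma 4(b), this is nondecreasing in $t$.

A *merging round of slope $S$* cuts the mass of each item into finitely many pieces. It then forms some disjoint pairs of pieces satisfying $\|z-z'\|\le S\|\theta-\theta'\|_1$, and replaces each pair by its barycenter. It preserves $\mathbb Ez$ and $\bar\theta=\mathbb E\theta$. By Lemma 5, the new law $\mu'$ satisfies

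$$W_{t+4S}(\mu)\ge W_t(\mu').$$

Three such rounds bring the law to a standard form, which Step 4 then handles. Write $\alpha=\|\theta-\bar\theta\|_1$ and $S=18\gamma$. Expectations refer to the current law.

**Step 1: obtaining $\|z\|\le S\alpha$ for every item.** Put $\zeta=\|z\|/(6\gamma)$. Call an item *steep* if $\zeta>\alpha$, and *flat* otherwise. For $u>0$, inequality (3) at $s=3\gamma u$ gives

$$3\,\mathbb E[\zeta;\ \zeta\ge u]\le\mathbb E[\alpha;\ \alpha\ge2u].$$

Steep items contribute at most $\mathbb E[\zeta;\ \zeta\ge u]$ to the right side. Hence

$$2\,\mathbb E[\zeta;\ \zeta\ge u]\le\mathbb E[\alpha;\ \alpha\ge2u,\ \text{flat}].\tag{7}$$

Process the steep items in decreasing order of $\zeta$. Cut each one into pieces, and pair a piece of mass $w$ with an unused flat piece of mass $w'$ such that

$$\alpha'\ge2\zeta,\qquad w'\alpha'=2w\zeta .$$

By (7) at $u=\zeta$, the flat items with $\alpha'\ge2\zeta$ can serve the current item and all earlier ones. So the pairing can be completed.

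In each pair, $\|\theta-\theta'\|_1\ge\alpha'/2$ and $\|z-z'\|\le9\gamma\alpha'$. The slope is thus at most $S$. The barycenter, marked by double primes, satisfies

$$(w+w')\alpha''\ge w'\alpha'-w\alpha\ge w\zeta,\qquad(w+w')\|z''\|\le6\gamma(w\zeta+w'\alpha')=Sw\zeta .$$

After this round, every item satisfies $\|z\|\le S\alpha$.

**Step 2: reducing to one scale.** Let $\bar\alpha=\mathbb E\alpha$. If $\bar\alpha=0$, then every $z$ vanishes and Lemma 4(c) concludes.

Otherwise, pair each piece of mass $w$ with $\alpha>4\bar\alpha$ with a piece of mass $w'=w\alpha/(4\bar\alpha)$ with $\alpha'\le2\bar\alpha$. This requires mass at most $1/4$, and by Markov's inequality mass at least $1/2$ is available.

In each pair, $\|\theta-\theta'\|_1\ge\alpha/2$ and $\|z-z'\|\le3S\alpha/2$, so the slope is at most $3S$. Since $w'\alpha'\le w\alpha/2$,

$$\|z''\|\le\frac{S(w\alpha+w'\alpha')}{w'}\le6S\bar\alpha,\qquad(w+w')\alpha''\ge w\alpha-w'\alpha'\ge\frac{w\alpha+w'\alpha'}3 .$$

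After this round, every item satisfies $\|z\|\le R:=6S\bar\alpha$, and $\mathbb E\alpha\ge\bar\alpha/3$.

**Step 3: reducing to two prices.** For a uniform $e\in\{-1,1\}^d$, Khintchine's inequality gives

$$\mathbb E_e|\langle e,v\rangle|\ge\|v\|_2/\sqrt3\ge\|v\|_1/\sqrt{3d}.$$

We can thus fix $e$ so that the *price* $p=\langle e,\theta-\bar\theta\rangle$ satisfies $\mathbb E|p|\ge\bar\alpha/(6\sqrt d)$. Put $\eta=\mathbb E|p|/8$. Then

$$\mathbb Ep=0,\qquad\eta\le1/4,\qquad R/\eta\le288\sqrt d\,S.\tag{8}$$

Since $|p-p'|\le\|\theta-\theta'\|_1$, any pair with price gap at least $\eta$ has slope at most $2R/\eta$. We use one round of such pairs to bring every price to $\pm\eta$.

First consider the items with $|p|<\eta$. Pair half of the mass of each with pieces of price $p'\ge2\eta$, in the proportions $w(\eta-p)=w'(p'-\eta)$. The barycenters have price $\eta$. The sum of the terms $w(\eta-p)$ is at most $\eta$, while

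$$\mathbb E[p-\eta;\ p\ge2\eta]\ge\mathbb Ep_+-2\eta=2\eta .$$

So we need at most half of each item of price at least $2\eta$. Symmetrically, bring the other halves to price $-\eta$.

Let $H_+$ and $H_-$ be the masses of high-priced and low-priced pieces just used. The unpaired pieces satisfy $|p|\ge\eta$ and have total mass at least $H_++H_-$. The sum of their masses times their prices is $\eta(H_--H_+)$. Their mean price $q$ therefore lies in $[-\eta,\eta]$.

Leave alone any unpaired piece of price $q$, which is then $\pm\eta$. Group the others into pairs of mean price $q$, with one piece on each side of $q$. Each such pair has prices $p\le-\eta$ and $p'\ge\eta$. It can therefore be cut into two pairs, possibly degenerate, of mean prices $-\eta$ and $\eta$.

After this round, every item is *positive* ($p=\eta$) or *negative* ($p=-\eta$), and still satisfies $\|z\|\le R$. Each class has mass $1/2$.

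**Step 4: hedging along a tree of halvings.** We show that such a law satisfies

$$W_{t^*}(\mu)\ge\min\mathbb Ez,\qquad\text{where }t^*=\big(8+40(L+6)^2\big)R/\eta.\tag{9}$$

For fixed items, both sides are continuous in the masses. We may therefore assume that each class is uniform on a list of $2^n$ items, with repetitions allowed. The vectors

$$u^\pm=\frac12\mathbf 1\pm\frac{e-\langle\bar\theta,e\rangle\mathbf 1}{2\eta}$$

are fixed before this approximation. They satisfy $u^++u^-=\mathbf 1$ and $\|u^\pm\|\le2/\eta$. Moreover, $\langle\theta,u^+\rangle$ equals $1$ on positive items and $0$ on negative ones.

A *node* $(P,N,\lambda,\nu)$ consists of a sublist $P$ of positive items, a sublist $N$ of negative items, and numbers $\lambda,\nu\in(0,1)$. Denoting averages over a list by subscripts, associate with the node

$$M=z_P\otimes u^++z_N\otimes u^-,\qquad\vartheta=\lambda\theta_P+\nu\theta_N .$$

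Its *value at time $t$* is $h(t,M,\vartheta)$. Its *measure* is $\lambda\,\mathrm{Unif}(P)+\nu\,\mathrm{Unif}(N)$.

The root has the full lists and $\lambda=\nu=1/2$. Its measure is $\mu$. It satisfies $\vartheta\cdot M=\mathbb Ez$ and $\|M\|\le4R/\eta$. By Lemma 4(c), its value at time $4R/\eta$ is at least $\min\mathbb Ez$.

*Halving a list.* For $k\ge1$, set

$$\rho_k=\min\{1,2^{(L-k)/4}\},\qquad\varepsilon_k=\frac{\rho_k}{2(L+6)} .$$

Then $\sum_k\rho_k<L+6$ and $\sum_k\varepsilon_k<1/2$.

Every list $P$ of length $2^k$ has halves $P_1,P_2$ with

$$z_{P_1}=z_P+\xi,\qquad z_{P_2}=z_P-\xi,\qquad\|\xi\|\le R\rho_k^2 .$$

Indeed, $\|\xi\|\le R$ always holds. Pair up the items and split each pair by a fair coin. Each coordinate of $\xi$ is then a sum of $2^{k-1}$ independent symmetric terms bounded by $2R/2^k$. The standard sub-Gaussian maximal inequality gives

$$\mathbb E\|\xi\|\le2R\sqrt{\ln(2A)/2^k}\le R\,2^{(L-k)/2}.$$

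*Splitting a node.* Give the node $(P,N,\lambda,\nu)$ the two children

$$(P_1,N,\lambda,\nu+\varepsilon_k)\qquad\text{and}\qquad(P_2,N,\lambda,\nu-\varepsilon_k).$$

Their positions are $M_1=M+\xi\otimes u^+$ and $M_2=M-\xi\otimes u^+$. Their weight vectors $\vartheta_1,\vartheta_2$ average to $\vartheta$, and their measures average to that of the parent. Define

$$v=\frac{\lambda u^--\nu u^+}{\varepsilon_k},\qquad M'=M+\xi\otimes v .$$

Then $\langle\vartheta,v\rangle=0$, $\langle\vartheta_1,v\rangle=\lambda$ and $\langle\vartheta_2,v\rangle=-\lambda$, while $\langle\vartheta_i,u^+\rangle=\lambda$. Consequently,

$$\vartheta\cdot M'=\vartheta\cdot M,\qquad\vartheta_i\cdot M'=\vartheta_i\cdot M_i\quad(i=1,2).$$

We also have

$$\|M'-M\|\le\frac{4\|\xi\|}{\eta\varepsilon_k},\qquad\|M_i-M'\|\le\frac{6\|\xi\|}{\eta\varepsilon_k}.$$

These two bounds sum to at most $20(L+6)\rho_kR/\eta$. Apply Lemma 4(b), then (a), then (b). The value of the parent at time $t$ is at most the average value of its children at time $t+20(L+6)\rho_kR/\eta$.

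*Completing the tree.* Halve $P$ down to singletons. Then halve $N$ in the same way, exchanging the roles of $(P,\lambda,u^+)$ and $(N,\nu,u^-)$. Only $\nu$ moves in the first phase and only $\lambda$ moves in the second, so both stay in $(0,1)$. The time used along any branch is at most $40(L+6)^2R/\eta$, whatever $n$ is.

At a leaf, $\theta_P\cdot M=z_P$ and $\|M-z_P\otimes\mathbf 1\|\le4R/\eta$, and likewise for $N$. The value of the leaf at time $t$ is thus at most

$$\lambda\,h(t+4R/\eta,z_P\otimes\mathbf 1,\theta_P)+\nu\,h(t+4R/\eta,z_N\otimes\mathbf 1,\theta_N).$$

The measures of the leaves average to $\mu$. This proves (9).

**Conclusion.** By (8), the four steps use a total time of at most

$$4S+12S+8R/\eta+t^*\le18\cdot288\cdot41\,\sqrt d\,(L+6)^2\gamma\le\kappa_0\gamma .\qquad∎$$

## Appendix B. Proof of Theorem 7

The construction is modeled on the quasi-linear maps of Ribe (1979) and of Kalton and Peck (1979), which are nearly additive but far from linear.

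Each $m\in\mathcal K_1$ has the form $m_a=\sum_{i\le k}a_i\xi_i$, where $\xi_i\in\mathbb R^2$ and $\sum_i|\xi_{i,j}|\le1$ for $j=1,2$. Put $\Lambda=\ln(1+k)$ and

$$\chi(u)=\frac{\ln(1+ku)}\Lambda,\qquad\Omega(m)=\sum_i\chi(\|\xi_i\|)\,\xi_i,\qquad\varphi(m)=1+\max_j\Omega_j(m)+\frac4\Lambda .$$

On $[0,1]$ we have $0\le\chi\le1$ and $u\chi'(u)\le1/\Lambda$. In particular $\varphi\ge0$. The target asks that both coordinates of $r$ be at most $\max_j\Omega_j(m)+4/\Lambda$.

**The target is achievable.** Let $\bar\xi_{t,i}$ be the coefficients of $\bar m_t$, and let $u_{t,i}=\|\bar\xi_{t,i}\|$. At round $t+1$, play a mixed action under which each $a_i$ has mean $\chi(u_{t,i})$. Then

$$(t+1)\Omega(\bar m_{t+1})-t\,\Omega(\bar m_t)-x_{t+1}\odot m_{t+1}=(t+1)\sum_i\big(\chi(u_{t+1,i})-\chi(u_{t,i})\big)\bar\xi_{t+1,i}.$$

We have

$$(t+1)\sum_i|u_{t+1,i}-u_{t,i}|\le\sum_i\|\xi_{t+1,i}-\bar\xi_{t,i}\|\le4 .$$

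A Taylor expansion of $\chi$ at $u_{t+1,i}$ thus bounds the norm of the right side of the first display by $4/\Lambda+O(1/t)$. The constant depends only on $k$. Summing over $t$ gives

$$\|\bar r_T-\Omega(\bar m_T)\|\le4/\Lambda+O\big((\ln T)/T\big).$$

**Response functions need a small range.** Suppose $\varphi^\Psi\le\varphi$ in $\mathcal K_b$. Write an element of $\mathcal K_b$ as $(y,y')$, where $y,y'\in\mathbb R^k$ hold the coefficients of the two objectives. Let $e_1,\dots,e_k$ be the standard basis and $\bar e$ its average.

Put $m^i=\frac b2(-e_i,e_i)$, and let $q_i$ be the mean of $a_i$ under $\Psi(m^i)$. Consider the convex decompositions

$$-\frac b4(e_i,e_i)=\frac12m^i+\frac12(0,-be_i),\qquad\frac b4(\bar e,\bar e)=\frac1{2k}\sum_im^i+\frac12(b\bar e,0).$$

Reading the first objective in the former and the second objective in the latter gives

$$-\frac b4q_i\le-\frac b4\,\chi\Big(\frac b4\Big)+\frac4\Lambda,\qquad\frac b{4k}\sum_iq_i\le\frac b4\,\chi\Big(\frac b{4k}\Big)+\frac4\Lambda .$$

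Average the first inequality over $i$ and add the second. We obtain

$$\ln\frac{kb}5\le\ln\frac{1+kb/4}{1+b/4}\le\frac{32}b .$$

Hence $\ln k\le32/b+\ln(5/b)\le35/b$. ∎

## Appendix C. Proof of Theorem 8(ii)

Here $G(m)=\{r:\ell(m)\le\langle\theta^0,r\rangle\le u(m)\}$, where $u(m)=h_G(m,\theta^0)$ and $\ell(m)=-h_G(m,-\theta^0)$ may be infinite. Write $y=\theta^0\cdot m$ and $y'=\theta^0\cdot m'$.

**Necessity.** Lemma 4(c) and (d) give $u(m)\ge\min y$ and $\ell(m)\le\max y$.

Fix $m,m'$ and $t,t'\in(0,1]$, and put $t_0=\min(t,t')/2$. At a large enough range, Lemma 4 gives

$$0\le h(t_0,tm,-\theta^0)+h(t_0,tm,\theta^0)\le-t\,\ell(m)+t'u(m')+\max(ty-t'y').$$

Dividing by $t$ shows that $\ell(m)\le s\,u(m')+\max(y-sy')$ for all $s>0$.

As in the extension formula of McShane (1934), define

$$f(y)=\min\Big\{\max y,\ \inf_{s>0,\ m'}\big[s\,u(m')+\max(y-sy')\big]\Big\}.$$

Since $u(m')\ge\min y'$ and $\max(y-sy')\ge\min y-s\min y'$, we have $f(y)\ge\min y$. So $f$ is finite, and its form shows that it is a mean. The preceding inequalities give $\ell(m)\le f(y)$. Taking $s=1$ and $m'=m$ gives $f(y)\le u(m)$.

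**Sufficiency.** We use Gaussian smoothing, as in Abernethy et al. (2014). A mean is $1$-Lipschitz for $\|\cdot\|$, and its gradient lies in $\Delta(\mathcal A)$ almost everywhere.

Let $Z$ be a standard Gaussian vector in $\mathbb R^{\mathcal A}$, and put $f_t(Y)=\mathbb Ef(Y+\sqrt t\,Z)$. With $y_t=\theta^0\cdot m_t$ and $Y_t=y_1+\dots+y_t$, play

$$x_t=\nabla f_t(Y_{t-1})\in\Delta(\mathcal A).$$

The second derivative of $f_t$ in a direction $y$ equals

$$t^{-1/2}\,\mathbb E\big[\langle\nabla f(Y+\sqrt tZ),y\rangle\langle Z,y\rangle\big].$$

Its absolute value is at most $\|y\|\,\|y\|_2/\sqrt t$. We also have

$$|f_t-f_{t-1}|\le(\sqrt t-\sqrt{t-1})\,\mathbb E\|Z\|,\qquad|f_T-f|\le\sqrt T\,\mathbb E\|Z\| .$$

Telescoping $f_t(Y_t)$ from $f_0(0)=0$ gives, at any fixed range,

$$\Big|\sum_{t\le T}\langle x_t,y_t\rangle-f(Y_T)\Big|=O(\sqrt T).$$

By homogeneity, $\langle\theta^0,\bar r_T\rangle=f(\theta^0\cdot\bar m_T)+O(T^{-1/2})$. ∎
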